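\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\vol}{\operatorname{vol}}

\title{\bf Extrapolated Committees: Square-Root Regret from a\\
Linear Optimal Action-Value Function of Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel-based stochastic factorization represents a value function by a fixed number $k$ of parameters. Its authors asked how such an agent should explore, whether several models are better than one, and what the representation does for sample complexity. We study these questions for an arbitrary linear architecture. We assume bounded rewards, finitely many actions, and that one parameter vector reproduces the optimal action-value function up to an error $\epsilon$. Bounds on the vector and on the error are known. Nothing is assumed about the dynamics.

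Our algorithm keeps a committee whose members are \emph{extrapolations} of the plausible parameter vectors. Along a single trajectory of $T\ge H$ transitions in a discounted problem with horizon $H=1/(1-\gamma)$, its expected regret is at most $2^{O(k)}\sqrt{HT}$, up to logarithmic factors, plus $32\epsilon T$. A lower bound with exponentially many actions shows that, for exact representations and large $k$, $H$ and $T$, the minimax regret is $2^{\Theta(k)}\sqrt{HT}$ up to logarithms. The known exponential cost of this setting is therefore a factor that depends on the number of parameters alone. With restarts from a fixed distribution, or under the average-reward criterion with bounded bias, square-root regret requires only that the \emph{differences} between action values be linear. Finally, we give problems on which averaging the candidate models, or letting them vote with fixed tie-breaking, has regret $N^{1-O(1/k)}$ over $N$ episodes, however the candidates are weighted at the start of each episode.
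\end{abstract}

\section{Introduction}

An agent that learns in a large state space must compress what it knows into a limited number of parameters. The least one can ask of such a representation is that it be able to express the solution of the problem. How quickly that solution can then be found from experience is a basic question of reinforcement learning.

Kernel-based stochastic factorization (KBSF; \citealp{bpp}) raises this question in a concrete form. KBSF replaces the growing model of \citet{os} with one built on $m$ representative states, and so produces a value function that is linear in a fixed number of parameters. \citet{bpp} observed that a voting committee of such models can outperform a single one. They left open how the agent should explore, how much a committee can help, and whether a good set of representative states reduces the amount of data needed.

Suppose that the representation is good, in the sense that the optimal action-value function $Q^*$ is a linear combination of $k$ known features. Learning may still take exponentially many samples \citep{was,wwk}. The available upper bounds are far larger than these lower bounds, though, because they couple $k$ with the horizon $H$ or with the target accuracy $\alpha$. Searching a grid of parameter vectors takes $(H/\alpha)^{O(k)}$ samples, and least-squares value iteration with a simulator takes roughly $k^{H}/\alpha^2$ \citep{was}. Even for ten parameters, one must accept either a nonparametric rate or an exponential dependence on the horizon.

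This paper removes the coupling. We present \emph{extrapolated-committee learning} (ECL), which rests on the observation that the Bellman residual is a concave function of the parameters. Following a parameter vector that lies \emph{outside} the set of plausible ones then tests a region of constant relative size, whatever the horizon and the accuracy.

For a discounted problem with bounded rewards and a linear $Q^*$ with a known bound on its coefficients, ECL has regret $2^{O(k)}\sqrt{HT}$ over $T\ge H$ transitions, up to logarithms. It needs no simulator and stores no transitions. A lower bound with exponentially many actions matches this up to the base of the exponential and the logarithms. A known approximation error is amplified only by an absolute constant. We also show that ordinary model averaging cannot attain this rate. The results are theoretical, and because of the exponential factor ECL is not meant for large $k$.

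Section~\ref{sec:back} fixes the setting and Section~\ref{sec:trick} develops the extrapolation trick. The algorithm and its main guarantee appear in Section~\ref{sec:ecl}. Section~\ref{sec:single} treats learning without restarts and states the lower bound. Section~\ref{sec:disc} discusses model averaging, computational cost and the limits of the results. We review related work in Section~\ref{sec:prev} and conclude in Section~\ref{sec:conc}.

\section{Background}
\label{sec:back}

\subsection{Markov Decision Processes}
\label{sec:mdp}

We consider a Markov decision process (MDP) with a measurable state space $S$ and a finite action set $A$. Taking action $a$ in state $s$ produces a random reward $r\in[0,1]$ and a next state $s'$, which may be a terminal state of value zero. Episodes terminate almost surely, however actions are chosen. Each episode starts at a state of a set $S_0\subseteq S$, which the environment may select based on the past.

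The optimal expected total rewards satisfy
\begin{equation}
\label{eq:bellman}
Q^*(s,a)=\Ex[\,r+V^*(s')\mid s,a\,],\qquad V^*(s)=\max_a Q^*(s,a).
\end{equation}
The agent knows a number $B\ge1$ such that $V^*\le B$. The \emph{gap} of an action is $\Delta^*(s,a)=V^*(s)-Q^*(s,a)\in[0,B]$, and the agent's \emph{regret} is the sum of the gaps of the actions it takes. By~(\ref{eq:bellman}), the expected regret of an episode that starts at $s_1$ equals $V^*(s_1)$ minus the expected return.

Discounted problems without restarts are a special case. After each transition, the agent declares the episode finished with probability $1-\gamma$ and treats the state just reached as the start of the next one. Then $Q^*$ is the usual discounted value function, $S_0=S$, and we may take $B=H\equiv1/(1-\gamma)$.

\subsection{Representative States and Linear Architectures}
\label{sec:lin}

Let $\phi:S\times A\to\R^k$ be a known measurable feature map with $\|\phi(s,a)\|_1\le1$. For $\theta\in\R^k$ we write
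\[
Q_\theta(s,a)=\ip{\phi(s,a)}{\theta},\qquad
V_\theta(s)=\max_aQ_\theta(s,a),\qquad
\Delta_\theta(s,a)=V_\theta(s)-Q_\theta(s,a),
\]
and we let $\pi_\theta$ be a greedy policy for $Q_\theta$. Incremental KBSF acts on the function $\sum_{i=1}^m\bar\kappa(s,\bar s_i)\,\bar q_{ia}$, where $\bar\kappa$ is a normalized kernel and the $\bar s_i$ are the representative states. This has the form above, with $k=m|A|$ and $\theta=(\bar q_{ia})$.

\begin{assumption}
\label{as:main}
For known numbers $\rho,\epsilon>0$, there are a vector $\theta^*\in[-\rho,\rho]^k$ and a function $b:S\to\R$ that vanishes on $S_0$ such that
\[
|Q^*(s,a)-b(s)-Q_{\theta^*}(s,a)|\le\epsilon\quad\text{for all $s$ and $a$}.
\]
\end{assumption}

With $b=0$, this says that $Q^*$ is approximately linear. The function $b$ is unknown and need not be regular in any way. If episodes start from a fixed distribution, we can prepend an artificial initial state $s_0$ at which all actions have the same effect. We give it a feature of its own, so that $Q_\theta(s_0,a)=\theta_k$, and take $S_0=\{s_0\}$ and $\rho\ge B$. The assumption then constrains only the differences between actions at each state.

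\section{Extrapolation}
\label{sec:trick}

Consider an episode with state-action pairs $(s_1,a_1),\dots,(s_\tau,a_\tau)$ and return $R$. We call $V_\theta(s_1)$ the \emph{promise} of $\theta$. The \emph{residual} of $\theta$ is the sum of its temporal-difference errors along the episode, which can be written as
\begin{equation}
\label{eq:res}
e(\theta)=Q_\theta(s_1,a_1)-\sum_{t=2}^{\tau}\Delta_\theta(s_t,a_t)-R .
\end{equation}
The residual has three useful properties.

First, it is concave, because each $\Delta_\theta(s,a)$ is a maximum of linear functions of $\theta$. A supergradient at $y$ is
\begin{equation}
\label{eq:grad}
g(y)=\phi(s_1,a_1)+\sum_{t=2}^{\tau}\big[\phi(s_t,a_t)-\phi(s_t,\pi_y(s_t))\big].
\end{equation}
Second, if the episode follows $\pi_z$, then $e(z)=V_z(s_1)-R$, the amount by which $z$ falls short of its promise.

Third, the residual is essentially noise near $\theta^*$. Let $G$ be the regret of the episode. Replacing $Q_\theta$ and $\Delta_\theta$ with $Q^*$ and $\Delta^*$ in~(\ref{eq:res}) gives
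\begin{equation}
\label{eq:estar}
e^*=V^*(s_1)-G-R,
\end{equation}
which has mean zero under any policy. Let $\Theta^*=\theta^*+[-\epsilon,\epsilon]^k$. For $\theta\in\Theta^*$, Assumption~\ref{as:main} gives $|\Delta_\theta-\Delta^*|\le4\epsilon$ everywhere and $|Q_\theta-Q^*|\le2\epsilon$ on $S_0$. In particular,
\begin{equation}
\label{eq:close}
|e(\theta)-e^*|\le5\epsilon\tau\quad\text{for all }\theta\in\Theta^* .
\end{equation}

\subsection{The Extrapolation Trick}

Let $E$ be a sum of residuals, and suppose we know that $|E|\le\beta$ on $\Theta^*$. A point $y$ with $E(y)<-\beta$ is very informative: by concavity, a hyperplane through $y$ has all of $\Theta^*$ on one side. A poor policy, however, gives evidence of the opposite sign, $E(z)>\beta$. By itself this may exclude only a tiny neighborhood of $z$. The next lemma combines the two kinds of evidence.

\begin{lemma}
\label{lem:trick}
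Let $E:\R^k\to\R$ be concave and let $Y\subset\R^k$ be finite. If $E(z)>3\beta$ and $E(y)\ge-\beta$ for all $y\in Y$, then $E>\beta$ on the set $\frac12z+\frac12\conv Y$.
\end{lemma}
\begin{proof}
By concavity, $E\ge-\beta$ on $\conv Y$. For $y\in\conv Y$ we get $E(\frac12z+\frac12y)\ge\frac12E(z)+\frac12E(y)>\beta$.
\end{proof}

The size of the excluded set depends on $Y$ and not on $\beta$ or on the length of the episodes. To place this set around a candidate $p$, when $Y$ surrounds a point $c$, the agent should follow $z=2p-c$. We call this the \emph{extrapolation trick}:

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}\sl
To test a candidate value function, act on an exaggerated version of it. If the exaggerated version fails to keep its promises, then either a large region around the candidate is excluded, or a hyperplane cuts deep into the set of candidates.
\end{minipage}}
\end{center}

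\subsection{Building a Committee}

To use the trick we need a set $Z$ of \emph{members}, whose regions cover all candidates, and a set $Y$ of \emph{probes}, which lie deep among the candidates. The following lemma, proved in Appendix~\ref{app}, provides both.

\begin{lemma}
\label{lem:geo}
For every compact convex set $K\subset\R^k$ with nonempty interior there are sets $Z$ and $Y$, with $|Z|\le34^k$ and $|Y|\le5^k$, such that:
\begin{itemize}
\item[(a)] $K\subseteq\frac12Z+\frac12\conv Y$;
\item[(b)] for all $y\in Y$ and $u\ne0$, \ $\vol\{\theta\in K:\ip{u}{\theta-y}\ge0\}\le(1-\frac12 4^{-k})\vol K$.
\end{itemize}
\end{lemma}

\section{Extrapolated-Committee Learning}
\label{sec:ecl}

ECL maintains a polytope $K$ of candidates and proceeds in phases. At the start of a phase it builds $Z$ and $Y$ from $K$ as in Lemma~\ref{lem:geo}, and gives each member an empty record. In each episode the member with the highest promise takes control, with ties broken in a fixed order. Probes never control the system.

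The record of a member $z$ refers to the episodes it has controlled in the current phase. Let $n_z$ be their number and $t_z$ their total length. Let $E_z$ and $g_z$ be the sums of~(\ref{eq:res}) and~(\ref{eq:grad}) over them. Given a confidence parameter $\delta\in(0,1]$, define
\begin{equation}
\label{eq:M}
J=1+\big\lfloor 2k4^k\ln(1+\rho/\epsilon)\big\rfloor,\qquad M=34^kJ,\qquad \ell_n=\ln(4Mn^2/\delta),
\end{equation}
and
\[
w(n)=9B\big(\sqrt{n\ell_n}+\ell_n\big),\qquad \beta_z=w(n_z)+5\epsilon t_z .
\]
The method is shown in Algorithm~\ref{alg}. So that it is always well defined, ECL \emph{gives up}, and acts arbitrarily from then on, if $Z$ becomes empty, if $K$ loses its interior, or if a phase beyond the $J^{\rm th}$ is called for. At most $M$ members are therefore ever created.

\begin{algorithm}
\caption{Extrapolated-committee learning (ECL)}
\label{alg}
\begin{algorithmic}
\State {\bf Input:} features $\phi$ and numbers $\rho,\epsilon,B,\delta$
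\State $K\leftarrow[-\rho-\epsilon,\rho+\epsilon]^k$; start a phase
\For{each episode, with initial state $s$}
  \While{$\max_{y\in Y}V_y(s)>\max_{z\in Z}V_z(s)$}
    \State Let $y$ attain the first maximum; \Call{Cut}{$y,-\phi(s,\pi_y(s))$}
  \EndWhile
  \State Let $z\in Z$ maximize $V_z(s)$
  \State Follow $\pi_z$ until the episode ends, updating the record of $z$
  \If{$E_z(y)<-\beta_z$ for some $y\in Y$}
    \State \Call{Cut}{$y,g_z(y)$}
  \ElsIf{$E_z(z)>3\beta_z$}
    \State Remove $z$ from $Z$
  \EndIf
\EndFor
\Statex
\Procedure{Cut}{$y,u$}
  \State $K\leftarrow\{\theta\in K:\ip{u}{\theta-y}\ge0\}$; start a new phase
\EndProcedure
\end{algorithmic}
\end{algorithm}

The algorithm uses $E_z$ only at $z$ and at the probes, and $g_z$ only at the probes. These quantities can be accumulated one transition at a time. Like incremental KBSF, ECL can thus discard each transition after seeing it.

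\subsection{Theoretical Results}

We need two lemmas. The first controls the noise and is proved in Appendix~\ref{app}. Its point is that the noise of a whole episode has scale $B$, however long the episode is. Let $E^*_z$ be the sum of~(\ref{eq:estar}) over the episodes in the record of $z$.

\begin{lemma}
\label{lem:noise}
With probability at least $1-\delta$, every member $z$ satisfies $|E^*_z|\le w(n_z)$ after every episode it controls.
\end{lemma}

On this event, (\ref{eq:close}) implies that
\begin{equation}
\label{eq:good}
|E_z(\theta)|\le\beta_z\quad\text{for all }\theta\in\Theta^* .
\end{equation}

\begin{lemma}
\label{lem:inv}
If~(\ref{eq:good}) holds after every episode, then ECL never gives up, and the member $z$ that controls an episode starting at $s$ satisfies $V_z(s)\ge V_{\theta^*}(s)$.
\end{lemma}
\begin{proof}
We show that every operation of the algorithm preserves the inclusions
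\begin{equation}
\label{eq:inv}
\Theta^*\subseteq K\qquad\text{and}\qquad\Theta^*\subseteq\tfrac12Z+\tfrac12\conv Y .
\end{equation}
The first holds initially. At the start of a phase it implies the second, by Lemma~\ref{lem:geo}(a). Since $V_\theta(s)$ is convex in $\theta$, the second gives
\begin{equation}
\label{eq:prom}
V_\theta(s)\le\tfrac12\max_{z\in Z}V_z(s)+\tfrac12\max_{y\in Y}V_y(s)\quad\text{for all }\theta\in\Theta^* .
\end{equation}

\emph{Removal of a member.} When $z$ is removed, the hypotheses of Lemma~\ref{lem:trick} hold for $E_z$ and $\beta_z$. By~(\ref{eq:good}), the set $\frac12z+\frac12\conv Y$ does not meet $\Theta^*$, so~(\ref{eq:inv}) is preserved.

\emph{A cut before an episode.} Here $u=-\phi(s,\pi_y(s))$, and $y$ is a probe of maximal promise that promises more than every member. For $\theta\in\Theta^*$, (\ref{eq:prom}) gives
\[
\ip{-u}{\theta}\le V_\theta(s)<V_y(s)=\ip{-u}{y}.
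\]

\emph{A cut after an episode.} Here $u=g_z(y)$ is a supergradient of $E_z$ at $y$. For $\theta\in\Theta^*$,
\[
\ip{u}{\theta-y}\ge E_z(\theta)-E_z(y)>-\beta_z+\beta_z=0 .
\]

For both kinds of cut, $\ip{u}{\theta-y}>0$ on $\Theta^*$. Hence $u\ne0$ and $\Theta^*$ remains in $K$. This proves~(\ref{eq:inv}), and it follows that $Z$ is never empty and $K$ keeps its interior.

By Lemma~\ref{lem:geo}(b), each cut multiplies the volume of $K$ by at most $\exp(-\frac124^{-k})$. The initial volume is $(1+\rho/\epsilon)^k\vol\Theta^*$, so there are at most $J-1$ cuts, and ECL never gives up. Finally, when a member takes control, no probe promises more than it does. The last claim then follows from~(\ref{eq:prom}).
\end{proof}

We can now prove the main result.

\begin{proposition}
\label{prop:main}
Under Assumption~\ref{as:main}, the following holds with probability at least $1-\delta$ for all $N\ge1$. If $T_N$ is the total length of the first $N$ episodes, then the regret of ECL over these episodes is at most
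\begin{equation}
\label{eq:main}
36B\sqrt{MN\ell_N}+37BM\ell_N+16\epsilon T_N,
\end{equation}
where $M\le136^k\big(1+2k\ln(1+\rho/\epsilon)\big)$. The same bound holds for the sum of $V^*(s_1)-R$ over these episodes.
\end{proposition}
\begin{proof}
We work on the event of Lemma~\ref{lem:noise}. Fix a member $z$ that controls $n\ge1$ of the first $N$ episodes, of total length $t$. In each of them, Assumption~\ref{as:main} and Lemma~\ref{lem:inv} give
\[
V^*(s_1)-R\le V_{\theta^*}(s_1)+\epsilon-R\le V_z(s_1)+\epsilon-R=e(z)+\epsilon .
\]
If $n\ge2$, then $z$ was still in the committee after its first $n-1$ episodes. The residuals $e(z)$ of those episodes therefore sum to at most $3w(n)+15\epsilon t$. In the last episode, $V^*(s_1)-R\le B$. Summing over the episodes of $z$,
\[
\sum\big(V^*(s_1)-R\big)\le3w(n)+16\epsilon t+B .
\]
By~(\ref{eq:estar}), the regret of these episodes equals the left-hand side minus $E_z^*$. It is thus at most $4w(n)+16\epsilon t+B$.

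Now sum over the members. There are at most $M$ of them, their episode counts add up to $N$, and their lengths add up to $T_N$. The Cauchy--Schwarz inequality and $\ell_N\ge1$ give~(\ref{eq:main}).
\end{proof}

The length of the episodes enters~(\ref{eq:main}) only through the approximation term. As an example, suppose that $B=1$, that the initial distribution is fixed, that episodes last at most $H$ steps on average under every policy, and that Assumption~\ref{as:main} holds with no error. Take $\epsilon=1/(HN)$ and $\delta=1/N$. The policy of a uniformly chosen episode then has expected suboptimality $2^{O(k)}/\sqrt N$, up to factors logarithmic in $\rho HN$. Accuracy $\alpha$ thus takes $2^{O(k)}/\alpha^2$ episodes up to logarithms, in place of $(H/\alpha)^{O(k)}$.

\section{Learning from a Single Trajectory}
\label{sec:single}

Incremental KBSF was designed for an agent that interacts with its environment continually. We now show that ECL also works without restarts.

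\subsection{Discounted Problems}

\begin{proposition}
\label{prop:disc}
Consider a discounted MDP with rewards in $[0,1]$ and $H=1/(1-\gamma)$, in which Assumption~\ref{as:main} holds with $b=0$. Run ECL with the reduction of Section~\ref{sec:mdp}, $B=H$ and $\delta=1/T$. Its expected regret over the first $T$ transitions is at most
\[
36\sqrt{MHT\ell}+74MH\ell+16\epsilon(T+H),\qquad\text{where }\ell=\ln(4MT^3).
\]
\end{proposition}
\begin{proof}
Let $N\le T$ be the number of episodes begun within the first $T$ transitions. Then $\Ex N\le1+T/H$ and $\Ex T_N\le T+H$. Gaps are nonnegative, so on the event of Proposition~\ref{prop:main} the regret is at most~(\ref{eq:main}). Outside this event it is at most $HT$. By Jensen's inequality, the expected regret is at most
\[
36H\sqrt{M\ell(1+T/H)}+37HM\ell+16\epsilon(T+H)+H,
\]
and the claim follows because $M\ell\ge1$.
\end{proof}

If $Q^*$ is exactly linear, we take $\epsilon=1/T$. For all $T\ge H$ the regret is then $2^{O(k)}\sqrt{HT}$, up to factors logarithmic in $\rho T$. The next result, proved in Appendix~\ref{app}, shows that only the base of the exponential and the logarithms can be improved. It adapts the construction of \citet{wwk} so that the costs of dimension, horizon and noise multiply.

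\begin{proposition}
\label{prop:lower}
Let $k\ge140$, $\gamma\in[\frac34,1)$, $|A|=\lfloor e^{(k-1)/100}\rfloor$ and $T\ge|A|H$. There are a feature map and a family of discounted MDPs, each with $Q^*=Q_{\theta^*}$ for some $\theta^*\in[-H,H]^k$, such that every algorithm has expected regret at least $\frac1{192}\sqrt{|A|HT}$ over $T$ transitions in some MDP of the family.
\end{proposition}

\subsection{Average-Reward Problems}

Under the average-reward criterion, only the differences between actions need to be linear, even without restarts. Suppose that there is no terminal state, and that a number $\eta^*\in[0,1]$ and a function $Q^*$ satisfy
\begin{equation}
\label{eq:avg}
\eta^*+Q^*(s,a)=\Ex[\,r+V^*(s')\mid s,a\,],\qquad V^*(s)=\max_aQ^*(s,a)\in[0,B].
\end{equation}
We reserve the last coordinate for the average reward: $\phi_k\equiv0$ and $\theta^*_k=\eta^*$. ECL treats each transition as an episode, with promise $\theta_k$ in place of $V_\theta(s)$ and with residual $e(\theta)=\theta_k-\Delta_\theta(s,a)-r$. Cuts before a transition use $u=(0,\dots,0,-1)$, and cuts after it use a supergradient of $E_z$, as before.

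\begin{proposition}
\label{prop:avg}
Suppose that~(\ref{eq:avg}) holds and that Assumption~\ref{as:main} holds with an unrestricted function $b$. With probability at least $1-\delta$, for all $T\ge1$, the quantity $T\eta^*-\sum_{t=1}^Tr_t$ is at most~(\ref{eq:main}) with $N=T_N=T$.
\end{proposition}
\begin{proof}
Let $e^*=\eta^*-\Delta^*(s,a)-r$. Then~(\ref{eq:close}) holds with $\tau=1$. Moreover, $e^*=\xi+V^*(s')-V^*(s)$, where $\xi=\eta^*+Q^*(s,a)-r-V^*(s')$ has conditional mean zero and ranges over an interval of length at most $2B$.

Promises do not depend on the state, so each member controls consecutive transitions and the terms $V^*(s')-V^*(s)$ telescope. By the Azuma--Hoeffding inequality, a given member has $|E_z^*|\le B\sqrt{2n\ell_n}+B\le w(n)$ after its $n^{\rm th}$ transition, except with probability $2e^{-\ell_n}$. A union bound over members and $n$ yields~(\ref{eq:good}) with probability at least $1-\delta$.

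The residual is concave and the promise is linear, so the proof of Lemma~\ref{lem:inv} applies and gives $z_k\ge\eta^*$. Hence $\eta^*-r\le e(z)$ at every transition, and we sum as in Proposition~\ref{prop:main}.
\end{proof}

\section{Discussion}
\label{sec:disc}

\subsection{Why Model Averaging Is Not Enough}

The usual ways of combining models stay within the range of the models being combined. Given a family of MDPs with linear optimal action-value functions, call their parameter vectors the \emph{candidates}. An \emph{averaging agent} chooses a probability distribution over the candidates at the start of each episode, in any way based on the past. Throughout the episode it then does one of two things:
\begin{itemize}
\item it acts greedily with respect to the weighted mean of the candidates; or
\item it takes the action that wins a weighted plurality vote among the candidates' greedy policies, with ties broken in a fixed order.
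\end{itemize}
Posterior sampling and the choice of a most optimistic candidate are special cases. The following result is proved in Appendix~\ref{app}.

\begin{proposition}
\label{prop:sep}
For all $k\ge4$ and $N\ge1$ there are a feature map and a family of deterministic MDPs with two-step episodes, $B=1$ and $Q^*=Q_{\theta^*}$ for some $\theta^*\in[-k,k]^k$, such that every averaging agent has expected regret at least $\frac1{100}N^{1-2/(k-2)}$ over $N$ episodes in some MDP of the family.
\end{proposition}

For fixed $k\ge7$ this is polynomially larger than the bound of Proposition~\ref{prop:main}, even though the averaging agent knows the family.

\subsection{ECL's Computational Cost}

The records of ECL take $2^{O(k)}$ numbers, the polytope takes at most $J$ additional inequalities, and each transition costs $2^{O(k)}|A|$ operations. The construction of Lemma~\ref{lem:geo}, whose cost we have not analyzed, is carried out at most $J$ times.

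When promises do not depend on the state, there is a fully explicit variant that keeps an ellipsoid in place of $K$. It trades a larger $M$ for polynomial memory and time per step. The proof is in Appendix~\ref{app}.

\begin{proposition}
\label{prop:ell}
Suppose that the promise of $\theta$ is always $\theta_k$, as with a fixed initial distribution or in the average-reward setting. Then a variant of ECL satisfies the regret bounds of Propositions~\ref{prop:main} and~\ref{prop:avg} with
\[
J=1+\big\lfloor32k^2\ln\big(\sqrt k\,(1+\rho/\epsilon)\big)\big\rfloor
\qquad\text{and}\qquad M=(4k^2+1)^kJ .
\]
It stores $O(k^2)$ real numbers and performs $O(k^2|A|)$ operations per transition and $O(k^3)$ per phase.
\end{proposition}

\subsection{ECL's Applicability}

Applied to the architecture of KBSF, our bounds involve neither the dimension of the state space, nor the smoothness of the dynamics, nor a sampling distribution. They have three restrictions.

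First, they are exponential in $k$. Proposition~\ref{prop:lower} shows that this is unavoidable for general features and many actions. It does not show that it is unavoidable for kernels on representative states.

Second, a single vector $\theta^*$ must serve at all times. Finite-horizon problems are covered by including the stage in the state, but a separate vector for each stage multiplies $k$ by the horizon.

Third, the agent must know valid values of $\rho$, $B$ and $\epsilon$.

\section{Previous Work}
\label{sec:prev}

Most guarantees for exploration with function approximation rest on assumptions about the dynamics. Kernel-based and local methods assume that transitions are smooth \citep{dom,maran,hu}. Linear methods assume that transitions are linear in the features \citep{jin}, or that the Bellman operator preserves linearity \citep{zan,mro}. Their bounds are polynomial in the size of the representation, but they do not apply when one knows only that $Q^*$ is representable.

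Under that weaker assumption, polynomial bounds are known for deterministic systems \citep{wen} and when $V^*$ is linear as well \citep{du}. For hard state aggregation, \citet{dong} obtain square-root regret plus a term proportional to the approximation error. Proposition~\ref{prop:main} gives a guarantee of that form for every linear architecture, at an exponential price.

That some exponential price must be paid was discovered by \citet{was}. Their result was extended to problems with large gaps by \citet{wwk} and to problems with polynomially many actions by \citet{wsg}. On the positive side, \citet{was} give the bound of roughly $k^H/\alpha^2$ mentioned in the introduction, and \citet{tp} plan with $(kH/\alpha)^{O(|A|)}$ simulator calls when $V^*$ is linear. We know of no earlier bound of the form $f(k)\operatorname{poly}(H,1/\alpha)$ for a linear $Q^*$ with arbitrary stochastic dynamics, with or without a simulator.

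Several ingredients of ECL are borrowed. Choosing optimistic hypotheses and eliminating them by their average Bellman errors is the method of \citet{jiang}. The convexity of the Bellman inequalities underlies approximate linear programming \citep{dfvr}. Modeling the gaps while leaving the state values free goes back to \citet{murphy} and \citet{robins}. Volume arguments for cutting planes are classical \citep{ny,gls}, and \citet{ny} also use convexity to exclude whole regions based on function values. Lemma~\ref{lem:geo} is a covering estimate of the kind used for the illumination of convex bodies \citep{bms}. The new step is to act on extrapolated parameters, which turns these ingredients into an exploration method whose resolution is independent of the horizon and the accuracy.

Ensembles have also been used as a substitute for exploration bonuses. \citet{cr} obtain optimal regret in this way for finite-horizon MDPs. In ECL the committee has a different role: it covers the set of candidates from outside.

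\section{Conclusion}
\label{sec:conc}

We have shown that a linear representation of $Q^*$ with $k$ parameters permits regret $2^{O(k)}\sqrt{HT}$, up to logarithms, under arbitrary dynamics. For general features and many actions, this is optimal up to the base of the exponential. The rate is attained by a committee of extrapolated models and is out of reach for averaging agents.

Some questions remain. One is the true base of the exponential. The argument suggests a link with the number of light sources needed to illuminate a convex body. Another is whether a bound of the form $f(k)\operatorname{poly}(H)$ holds when each stage has its own parameter vector. A third is empirical: we have run no experiments, and it would be worth testing whether small committees of KBSF models explore better when their members are pushed away from the committee's mean.

\appendix
\section{Proofs}
\label{app}

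\subsection{Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:geo}]
We start with the averaging argument of \citet{stein}. The function $x\mapsto\vol(K\cap(x-K))$ has integral $(\vol K)^2$ and vanishes outside $2K$. Hence it is at least $2^{-k}\vol K$ at some point $x=2c$. Both claims are invariant under translation, so we may assume that $c=0$. Then $C=K\cap(-K)$ is a symmetric convex body with $\vol C\ge2^{-k}\vol K$. We measure distances in the norm whose unit ball is $C$.

Let $Y$ be a maximal subset of $\frac12C$ with pairwise distances greater than $\frac14$. The sets $y+\frac18C$ are disjoint and lie in $\frac58C$, so $|Y|\le5^k$. By maximality, $\frac12C\subseteq Y+\frac14C$. The support functions therefore satisfy $\frac12h_C\le h_Y+\frac14h_C$, which means that $\frac14C\subseteq\conv Y$.

Let $P$ be a maximal subset of $K$ with pairwise distances greater than $\frac18$. The sets $p+\frac1{16}C$ are disjoint and lie in $\frac{17}{16}K$, so $|P|\le17^k\vol K/\vol C\le34^k$. By maximality,
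\[
K\subseteq P+\tfrac18C\subseteq P+\tfrac12\conv Y,
\]
and (a) holds with $Z=2P$.

For (b), note that $y+\frac12C$ is contained in $C\subseteq K$ and is symmetric about $y$. The cut removes half of its volume, which is at least $\frac124^{-k}\vol K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Consider one episode and condition on everything up to the choice of its member. Put $x_t=r_t+\Delta^*(s_t,a_t)\in[0,2B]$ for $t\le\tau$ and $x_t=0$ afterwards. Let $X_t=\sum_{j\ge t}x_j$, so that $e^*=V^*(s_1)-X_1$. Let $\mathcal G_t$ be the history up to and including $r_t$ and $s_{t+1}$.

By~(\ref{eq:bellman}), $x_t+V^*(s_{t+1})-V^*(s_t)$ has mean zero given $\mathcal G_{t-1}$. Since $V^*$ is bounded and the episode terminates almost surely, summing over $t$ gives $\Ex[X_t\mid\mathcal G_{t-1}]=V^*(s_t)$. In particular, $\Ex X_1=V^*(s_1)$ and $\Ex[X_t\mid\mathcal G_t]\le3B$.

We next use the standard moment argument for increasing processes \citep{garsia}. For every integer $p\ge2$,
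\[
X_t^p=\sum_{j\ge t}\big(X_j^p-X_{j+1}^p\big)\le p\sum_{j\ge t}x_jX_j^{p-1}.
\]
Conditioning the $j^{\rm th}$ term on $\mathcal G_j$ and using induction on $p$, we get $\Ex[X_t^p\mid\mathcal G_t]\le p!\,(3B)^p$ for all $t$. For $|\lambda|\le1/(6B)$ it follows that
\[
\Ex\exp(\lambda X_1)\le1+\lambda\Ex X_1+\sum_{p\ge2}(3B|\lambda|)^p\le\exp\big(\lambda\Ex X_1+18B^2\lambda^2\big).
\]
Hence $\Ex\exp(\pm\lambda e^*)\le\exp(18B^2\lambda^2)$.

Number the members $1,\dots,M$ in order of creation. Fix a member and an integer $n\ge1$, and let $\lambda=\min\{1,\sqrt{\ell_n/n}\}/(6B)$. Let $I_i$ indicate that episode $i$ is among the first $n$ controlled by this member. This is determined before the episode is played. For each choice of sign, the process $\exp\sum_{i\le j}I_i(\pm\lambda e_i^*-18B^2\lambda^2)$ is therefore a nonnegative supermartingale in $j$. By the maximal inequality, except with probability $2e^{-\ell_n}$, we have for all $j$
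\[
\Big|\sum_{i\le j}I_ie_i^*\Big|\le\frac{\ell_n}{\lambda}+18nB^2\lambda
\le6B\max\{\ell_n,\sqrt{n\ell_n}\}+3B\sqrt{n\ell_n}\le w(n).
\]
The failure probabilities add up to at most $M\sum_n\delta/(2Mn^2)\le\delta$.
\end{proof}

\subsection{Lower Bounds}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
For $i,j\in\{-1,1\}^{k-1}$, let $d(i,j)=\frac12-\frac{\ip ij}{2(k-1)}$ be the fraction of coordinates in which they differ. By Hoeffding's inequality, two independent uniform vectors have $d\notin[0.4,0.6]$ with probability at most $2e^{-(k-1)/50}$. A union bound gives a set $A$ of the stated size, which is at least $4$, in which all pairwise distances lie in $[0.4,0.6]$. Define
\[
c(i,j)=d(i,j)+\tfrac12\mathbf 1\{i=j\}\in[0.4,0.6],\qquad
\alpha=\tfrac14\sqrt{|A|H/T}\le\tfrac14 .
\]

\emph{The MDPs.} There is one MDP for each $u\in A$. The states are pairs $(i,x)\in A\times\{0,1\}$, the initial state is fixed, and the reward is $x$. Action $j$ leads to $(j,x')$. With probability $\gamma$ we have $x'=x$. Otherwise $x'$ is drawn from a Bernoulli distribution with mean
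\[
q_u(i,j)=\tfrac12-\alpha c(i,j)+\tfrac{\gamma\alpha}2\mathbf 1\{j=u\}\in[0.35,0.525].
\]

\emph{The optimal values.} We claim that
\begin{equation}
\label{eq:lbq}
Q^*((i,x),j)=\frac{x}{1-\gamma^2}+\frac{\gamma}{1+\gamma}\Big[\frac H2-\alpha c(i,j)-\gamma\alpha d(j,u)\Big].
\end{equation}
For $j\ne u$ we have $c(i,j)+\gamma d(j,u)-c(i,u)\ge0.1$. So the right-hand side is maximized at $j=u$, and every other action is worse by at least $\frac37\cdot\frac{\alpha}{10}\ge\frac\alpha{24}$. Applying the Bellman operator to the right-hand side therefore gives
\[
x+\gamma\,\frac{\gamma x+(1-\gamma)q_u(i,j)}{1-\gamma^2}+\frac{\gamma^2}{1+\gamma}\Big[\frac H2-\alpha c(j,u)\Big]
=\frac{x}{1-\gamma^2}+\frac{\gamma}{1+\gamma}\Big[q_u(i,j)+\frac{\gamma H}2-\gamma\alpha c(j,u)\Big].
\]
The indicators in $q_u(i,j)$ and $c(j,u)$ cancel, and $1+\gamma H=H$. This proves~(\ref{eq:lbq}).

The function~(\ref{eq:lbq}) is affine in $u$. Its constant term lies between $0$ and $H\frac{2+\gamma}{2(1+\gamma)}$, and its other coefficients have $\ell_1$ norm at most $H\frac{\gamma}{2(1+\gamma)}$. Hence $Q^*=Q_{\theta^*}$ with $\theta^*=H(1,u)$, for a feature map that does not depend on $u$ and has $\|\phi\|_1\le1$.

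\emph{The regret.} We follow the standard argument for bandits \citep{auer}. Let $\Ex_0$ refer to the MDP in which the last term of $q_u$ is dropped, and let $T_u$ count the uses of action $u$. Choose $u$ with $\Ex_0T_u\le T/|A|$. The two MDPs differ only under action $u$. By convexity and the $\chi^2$ bound, the Kullback--Leibler divergence of one such transition is at most
\[
(1-\gamma)\,\frac{(\alpha/2)^2}{0.35\cdot0.65}\le\frac{2\alpha^2}H .
\]
The chain rule and Pinsker's inequality give
\[
\Ex_uT_u\le\Ex_0T_u+T\alpha\sqrt{\Ex_0T_u/H}\le T/4+T/4 .
\]
The expected regret is thus at least $\frac{\alpha}{24}\cdot\frac T2=\frac1{192}\sqrt{|A|HT}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
Let $\zeta=(2N)^{-1/(k-2)}$, and let $A$ be a maximal set of unit vectors in $\R^{k-1}$ with pairwise distances at least $\zeta$. The balls of radius $\zeta$ around these vectors cover the sphere, so their projections cover the unit ball of $\R^{k-2}$. Hence $|A|\ge2N$. With $\alpha=\zeta^2/64$, distinct elements of $A$ have inner product at most $1-32\alpha$.

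There is one MDP for each $u\in A$. At the initial state $s_0$, action $i$ gives reward $3\alpha\mathbf 1\{i=u\}$ and leads to a state that we also call $i$. At state $i$, every action $j$ ends the episode, with reward
\[
Q^*(i,j)=\begin{cases}
\frac12,& j=i,\\[2pt]
\frac12+\alpha(2+\ip ij)-\frac14(1-\ip ju),& j\ne i .
\end{cases}
\]
All rewards and returns lie in $[0,1]$. Actions $j\notin\{i,u\}$ are worth at most $\frac12+3\alpha-8\alpha<\frac12$. So $u$ is the unique optimal action at state $i$, with $V^*(i)=\frac12+\alpha(2+\ip iu)$ for $i\ne u$ and $V^*(u)=\frac12$. In both cases
\[
Q^*(s_0,i)=\tfrac12+\alpha(2+\ip iu),
\]
which is again uniquely maximized at $u$. Thus $Q^*$ is affine in $u$, with coefficients of $\ell_1$ norm at most $k$, and we can take $\theta^*=k(1,u)$.

We claim that an averaging agent takes the same action twice in every episode. Under voting this holds because candidate $u$ votes for action $u$ at every state. Under greedy selection, let $v\in\conv A$ be the weighted mean. The first action $i$ maximizes $\ip iv$. For $j\ne i$, every $u'\in A$ has $\ip{i+j}{u'}\le2-32\alpha$, and so
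\[
\ip jv\le\tfrac12\ip{i+j}{v}\le1-16\alpha .
\]
At state $i$ the agent therefore values action $j$ at no more than $\frac12+3\alpha-4\alpha<\frac12$, and it chooses $i$.

Until it guesses $i=u$, the agent sees the rewards $0$ and $\frac12$, whatever $u$ is, and has regret $3\alpha$ per episode. If $u$ is uniform on $A$, it guesses correctly within $N$ episodes with probability at most $N/|A|\le\frac12$. For some $u$, its expected regret is thus at least
\[
\tfrac32\alpha N=\tfrac{3}{256}(2N)^{1-2/(k-2)}\ge\tfrac1{100}N^{1-2/(k-2)} .\qedhere
\]
\end{proof}

\subsection{The Ellipsoid Variant}

\begin{proof}[Proof of Proposition~\ref{prop:ell}]
Let $K$ be an ellipsoid, initially the ball of radius $\sqrt k(\rho+\epsilon)$ around the origin. In each phase, use affine coordinates $x$ in which $K$ is the unit ball and the promise $\theta_k$ is an increasing function of $x_1$ alone. Put $\sigma=1/(2k)$. Let $Y$ consist of the $2k$ points at distance $\sigma$ from the origin on the coordinate axes. Let $Z=2P$, where $P$ is the grid of spacing $1/(2k^2)$ in $[-1,1]^k$. Then $|Z|=(4k^2+1)^k$. Every point of $K$ is within $\ell_1$ distance $\sigma/2$ of $P$, so property (a) of Lemma~\ref{lem:geo} holds.

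A cut through a probe retains only points of the unit ball with $\ip vx\le\sigma$, for some unit vector $v$. We replace $K$ with the ellipsoid
\[
\big\{x:\ \|x\|_2^2+\sigma(\ip vx+1)(\ip vx-\sigma)\le1\big\},
\]
which contains all such points. Completing the square shows that the squared ratio of the new volume to the old one is at most
\[
\frac{(1+\frac54\sigma^2)^k}{1+\sigma}\le\exp\Big(\tfrac58\sigma-\sigma+\tfrac12\sigma^2\Big)\le\exp(-\sigma/8).
\]
Each cut thus multiplies the volume by at most $e^{-1/(32k)}$. The initial volume is at most $(\sqrt k(1+\rho/\epsilon))^k\vol\Theta^*$, so the proof of Lemma~\ref{lem:inv} gives at most $J-1$ cuts. The rest of the analysis is unchanged.

Finally, list the members in decreasing lexicographic order of their coordinates. This orders them by promise, so the member in control is always the first one not yet removed. It suffices to store the ellipsoid, the coordinates of this member, and its record for the $2k$ probes. That takes $O(k^2)$ numbers. Each transition requires the greedy actions of $2k+1$ vectors, and each phase requires a constant number of operations on $k\times k$ matrices.
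\end{proof}

\end{document}
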